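\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\bf Estimators Almost Dominating the Natural Estimator of the Selected Gamma Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}:
Consider $k\ge2$ independent gamma populations with unknown scales and a common known shape. The population with the largest (or smallest) observation is selected, and its Shannon entropy is estimated under squared error loss. The natural estimator, which is generalized Bayes for the Jeffreys prior, is biased by the selection. We ask by how much its risk must be allowed to rise somewhere if it is to be lowered by $\eta$ on a given compact set with nonempty interior. For fixed $k$ and $\eta\to0$, this price has order $\eta^{2^k}$ among all estimators and order $\eta^{2^{k-1}}$ among scale and permutation equivariant estimators. The orders are exact when the smallest observation is selected, and hold up to a power of $\ln(1/\eta)$ when the largest is selected. Thus the natural estimator is admissible, but each further population squares the order of the price of improving on it. The same orders hold, up to logarithms, for the selected mean of normal populations with a common known variance. We also let $k\to\infty$ and construct estimators whose price tends to zero while their gain is unbounded. At equal parameters, their risk divided by that of the natural estimator is $o(1)$ for the largest gamma observation, at most $\frac12+o(1)$ for the smallest, and at most a constant less than one in the normal model.

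\medskip
\noindent{\it AMS 2020 SUBJECT CLASSIFICATIONS:} 62F07 $\cdot$ 62F10 $\cdot$ 62C15 $\cdot$ 94A17

\section{Introduction}

The entropy of Shannon (1948) is a standard index of the volatility of a population. When several populations are compared, it is common to pick the one that looks most volatile (the ``worse'' one) or least volatile (the ``better'' one), and then to estimate its entropy from the same data. The usual estimate is too extreme on average. This bias, the winner's curse, is the central difficulty of estimation after selection.

For the selected normal mean, the largest observation is minimax and admissible with two populations (Stein, 1964), and it is not minimax with three or more (Sackrowitz and Samuel-Cahn, 1986). Bolotskikh (2015) studies admissibility further. Corrections have been proposed by Dahiya (1974), Cohen and Sackrowitz (1982), Venter (1988) and Fuentes and Gopal (2017), and Hwang (1993) obtains improvements in Bayes risk under normal priors. For interval estimation see Andrews et al.\ (2024) and Shi and Barber (2026). A corrected estimator typically gains when the parameters are close together and loses elsewhere. To our knowledge, it has not been determined how much of this loss is necessary.

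Masihuddin and Misra (2022) studied the selected entropy of two gamma populations. They found shrinkage estimators dominating several naive estimators, but none dominating the generalized Bayes estimator for the Jeffreys prior, which they recommend. They asked whether this estimator is admissible, and what happens with $k$ populations. We take up the quantitative question behind these two: what is the least that must be paid to improve on it?

Let $X_1,\dots,X_k$ be independent gamma variables with known shape $\alpha>0$ and unknown scales $\theta_1,\dots,\theta_k$. The entropy of the $i$th population is $\ln\theta_i$ plus a known constant. Let $\psi$ be the digamma function and let $G\sim Gamma(\alpha,1)$. We treat three location models
\[
Y_i=\mu_i+\xi_i,\qquad i=1,\dots,k,\qquad \mu\in\R^k,
\]
with independent and identically distributed errors of mean zero:
\begin{center}
\begin{tabular}{llll}
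\hline
Model & $Y_i$ & $\mu_i$ & law of $\xi_i$\\ \hline
W (worse population) & $\ln X_i-\psi(\alpha)$ & $\ln\theta_i$ & $\ln G-\psi(\alpha)$\\
B (better population) & $\psi(\alpha)-\ln X_i$ & $-\ln\theta_i$ & $\psi(\alpha)-\ln G$\\
N (normal means) & observation & mean & $N(0,1)$\\ \hline
\end{tabular}
\end{center}
Write $Y_{[1]}\ge\dots\ge Y_{[k]}$ for the ordered observations and $S=S(Y)$ for the index of the largest. In each model the target is $\mu_S$ and the risk is $R(\mu,\delta)=\E_\mu(\delta-\mu_S)^2$. The \emph{natural estimator} is $\delta_0=Y_S$. In Models W and B it is the Jeffreys estimator mentioned above. Every estimator has the form $\delta_g=Y_S-g(Y)$, and its excess risk is
\begin{equation}\label{excess}
\Delta_g(\mu)=R(\mu,\delta_g)-R(\mu,\delta_0)=\E_\mu[g^2-2g\xi_S].
\end{equation}
We call $\delta_g$ \emph{equivariant} if $g$ is symmetric and is unchanged by a common shift of the $Y_i$. For gamma populations this is scale and permutation equivariance.

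The \emph{price} of $\delta_g$ is $\sup_\mu\Delta_g(\mu)$. Fix a compact set $K\subset\R^k$ with nonempty interior. The least price of a gain $\eta>0$ on $K$ is
\begin{equation}\label{price}
P(\eta)=\inf\Big\{\sup_{\mu\in\R^k}\Delta_g(\mu):\ \Delta_g\le-\eta\text{ on }K\Big\}.
\end{equation}
We take the infimum over either of two classes, and put
\[
d=k\quad\text{for all estimators},\qquad d=k-1\quad\text{for equivariant estimators}.
\]
Trade-offs of this kind go back to Hodges and Lehmann (1952). Bickel (1983) studied the closest one, for a single normal mean without selection.

A constant $g$ gains $\eta$ at a price of order $\eta^2$. Our main result is that, in all three models, for fixed $k\ge2$ and small $\eta$,
\begin{equation}\label{main}
c\,\eta^{2^d}\ \le\ P(\eta)\ \le\ C\,\eta^{2^d}\{\ln(1/\eta)\}^{C},
\end{equation}
and that in Model B the logarithm can be omitted. The constants depend on $k$, $K$ and $\alpha$. With ten populations, for example, the least equivariant price for the better entropy has exact order $\eta^{512}$. The proof of the lower bound also shows that $\delta_0$ is admissible. We claim no priority for that fact. The point of \eqref{main} is that it measures how little protection admissibility gives.

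Since \eqref{main} concerns small gains, we also let $k\to\infty$. The risk of $\delta_0$ at equal parameters is then unbounded. In each model we remove a fixed positive fraction of it at a price tending to zero. For the better entropy, asymptotically half of it can be removed at a price smaller than every power of $1/k$.

The lower bound uses the method of Blyth (1951), with a prior that has $d$ different scales. The prior was suggested by the link between admissibility and recurrence (Brown, 1971): the selection problem resembles a random walk on an iterated comb, which is recurrent in every dimension (Gerl, 1986). No result on random walks is used. For the upper bound we build a chain of corrections. The $j$th acts mainly when $j$ competitors are close to the winner, and its cost is paid by the gain from the preceding one. Cost is quadratic and gain is linear, so each coefficient can be the square root of the one before.

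Section 2 contains the lower bound and the lemma on chains of corrections. Sections 3, 4 and 5 treat the worse entropy, the better entropy and the normal mean, first for fixed $k$ and then for many populations. Section 6 lists what remains open.

Throughout, $f$ and $F$ are the density and distribution function of $\xi_1$, and $f_i(y)=f(y-\mu_i)$, $F_i(y)=F(y-\mu_i)$. The $j$th elementary symmetric polynomial is $e_j$, with $e_0=1$. Positive constants $c,C$ may change from line to line. They depend only on $k$, $K$ and the error law, except in Subsections 3.1, 4.1 and 5.1, where they are free of $k$.

\section{General Bounds on the Price of an Improvement}

In this section the errors may have any density with mean zero such that $\E e^{\gamma|\xi_1|}<\infty$ for some $\gamma>0$. For $0<\eps<1$ put
\[
a_j=\eps^{2^{-j}},\qquad j=0,1,\dots,d.
\]
These numbers increase with $j$, and for $1\le j\le d$,
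\begin{equation}\label{scales}
a_j^2=a_{j-1},\qquad a_ja_{j+1}\cdots a_d=a_j^2/a_d .
\end{equation}
Let $\Omega=\R^k$ if $d=k$, and let $\Omega$ be the quotient of $\R^k$ by common shifts if $d=k-1$. Give $\Omega$ its Lebesgue measure. Put $s_j(y)=y_{[j]}-y_{[j+1]}$ for $j<k$ and $s_k(y)=|y_{[k]}|$. On $\Omega$ define
\[
\pi(y)=\exp\Big\{-\sum_{j=1}^da_js_j(y)\Big\},\qquad
m(y)=\E\,\pi(y-\xi),\qquad v(y)=\E[\xi_{S(y)}\pi(y-\xi)].
\]

\begin{lemma}\label{prior}
For all small $\eps$ we have $\int_\Omega\pi\le Ca_d/\eps$, $m\ge c\pi$ and $\int_\Omega v^2/m\le Ca_d$.
\end{lemma}

\begin{proof}
Up to a null set, $\Omega$ is a finite union of cones on each of which $(s_1,\dots,s_d)$ are linear coordinates with range $(0,\infty)^d$. So the first assertion follows from \eqref{scales}. The function $\ln\pi$ is Lipschitz with constant $2ka_d$ in the maximum norm $\|\cdot\|$. Hence $m\ge\pi\,\E e^{-2k\|\xi\|}$, which is the second assertion.

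Fix $y$ and let $i=S(y)$. For $0\le u\le1$, let $\xi^{(u)}$ be $\xi$ with its $i$th coordinate multiplied by $u$. Since $\xi_i$ has mean zero and is independent of $\xi^{(0)}$,
\[
v(y)=\E\Big[\xi_i\int_0^1\frac{d}{du}\pi(y-\xi^{(u)})\,du\Big].
\]
Suppose that coordinate $i$ is the $j$th largest in $y-\xi^{(u)}$. It then enters only $s_{j-1}$ and $s_j$, so $|\partial_i\ln\pi|\le2a_{\min(j,d)}$ at that point. If $j>1$, one of the $j-1$ coordinates $l$ above it has $y_l\le y_{[j]}$, and therefore $y_{[1]}-y_{[j]}\le2\|\xi\|$. When $2ka_d\le\gamma/4$ it follows that
\begin{align*}
|v(y)|&\le2\pi(y)\sum_{j=1}^da_j\,\E\big[\|\xi\|^2e^{2ka_d\|\xi\|};\ 2\|\xi\|\ge y_{[1]}-y_{[j]}\big]\\
&\le C\pi(y)\sum_{j=1}^da_j\,e^{-\gamma(s_1+\dots+s_{j-1})/4}.
\end{align*}
Squaring, integrating in the coordinates $s_l$ and using \eqref{scales}, we get
\[
\int_\Omega\frac{v^2}{m}\le C\sum_{j=1}^d\frac{a_j^2}{a_ja_{j+1}\cdots a_d}\le Ca_d.\qedhere
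\]
\end{proof}

\begin{theorem}\label{lower}
Under the assumptions of this section, $P(\eta)\ge c\,\eta^{2^d}$ for all small $\eta$. Moreover, $\delta_0$ is admissible.
\end{theorem}

\begin{proof}
Let $\delta_g$ belong to the class under consideration, and suppose that $\Delta_g\le\eps$ everywhere. Both $g$ and $\Delta_g$ are functions on $\Omega$. The integrand in \eqref{excess} is at least $-\|\xi\|^2$, so Fubini's theorem applies and gives
\[
\int_\Omega\Delta_g\pi=\int_\Omega(g^2m-2gv)\ge\frac12\int_\Omega g^2m-2\int_\Omega\frac{v^2}{m}.
\]
By Lemma \ref{prior},
\begin{equation}\label{blyth}
\int_\Omega(\eps-\Delta_g)\pi+\frac12\int_\Omega g^2m\le Ca_d .
\end{equation}
Both integrands are nonnegative, and $\pi\ge c$ on $K$. If $\Delta_g\le-\eta$ on $K$, we conclude that $\eta\le C\eps^{2^{-d}}$. This proves the first assertion. If $\Delta_g\le0$ everywhere, take $d=k$ and let $\eps\downarrow0$ in \eqref{blyth}. Since $m\ge c\pi$ and $\pi\to1$, Fatou's lemma gives $g=0$ almost everywhere.
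\end{proof}

The next lemma produces all our upper bounds for fixed $k$.

\begin{lemma}\label{chain}
Let $g_0,\dots,g_{d-1}$ be statistics, and let $V_0\equiv1,V_1,\dots,V_d$ be finite nonnegative functions of $\mu$. Suppose that, for some $A\ge1$ and $\zeta\ge0$, all $\mu$ and all $j<d$,
\[
\E_\mu g_j^2\le A(V_j+\zeta),\qquad \E_\mu[\xi_Sg_j]\ge V_{j+1}-\zeta .
\]
Then $g=(dA)^{-1}\sum_{j=0}^{d-1}a_{j+1}g_j$ satisfies
\[
\Delta_g(\mu)\le\frac{\eps+3d\zeta-2\eps^{2^{-d}}V_d(\mu)}{dA},\qquad\mu\in\R^k.
\]
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality and $a_{j+1}^2=a_j$,
\[
dA\,\Delta_g\le\sum_{j=0}^{d-1}a_j(V_j+\zeta)-2\sum_{j=1}^da_j(V_j-\zeta)\le a_0+3d\zeta-2a_dV_d.\qedhere
\]
\end{proof}

\section{Estimating the Entropy of the Worse Selected Population}

In Model W we have $f(u)=x^\alpha e^{-x}/\Gamma(\alpha)$, where $x=e^{u+\psi(\alpha)}$. We would like the $j$th correction to act only when $j+1$ observations are tied for first place. Exact ties have probability zero, so we approximate them with a one-sided kernel of high order, a standard device in curve estimation.

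\begin{lemma}\label{kernel}
For each integer $n\ge4$ there is a Lipschitz function $\kappa$ on $\R$, vanishing outside $[0,1/n]$, such that $\|\kappa\|_\infty+\|\kappa'\|_\infty\le Cn^8$ and $\int\kappa(t)t^i\,dt=\one(i=0)$ for $0\le i<n$.
\end{lemma}

\begin{proof}
Let $\phi$ be the polynomial of degree less than $n$ such that $\int_0^1\phi(t)\,t^i\,t(1-t)\,dt=\one(i=0)$ for $0\le i<n$. Let $M=\max_{[0,1]}|\phi|$. Markov's inequality for polynomials gives $|\phi'|\le2n^2M$ on $[0,1]$. Thus $|\phi|\ge M/2$ on a subinterval of length $1/(4n^2)$, and
\[
cn^{-4}M^2\le\int_0^1\phi(t)^2\,t(1-t)\,dt=\phi(0)\le M.
\]
So $M\le Cn^4$. Take $\kappa(t)=n\phi(nt)\,nt(1-nt)$ on $[0,1/n]$.
\end{proof}

\begin{lemma}\label{winner}
In Model W, let $\omega(t)=e^{-3\alpha t/2}\one(t>0)$. For each $n\ge4$ there are an integrable function $p$, vanishing where $\omega$ does, and a function $r$ with $0\le r\le C$ and $\int r\le Ce^{-n}$, such that
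\begin{itemize}
\item[(i)] $\int_{\{\omega>0\}}p^2/\omega\le Cn^{16}$;
\item[(ii)] $|\E\kappa(u-\xi_1)-f(u)|+|\E[\xi_1p(\xi_1-u)]+f'(u)|\le r(u)$ for all $u$;
\item[(iii)] $\E\omega(\xi_1-u)+n^{-16}\,\E\kappa^2(u-\xi_1)\le Cf(u)+r(u)$ for all $u$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Write $\widehat\kappa(s)=\int e^{-st}\kappa(t)\,dt$ and
\begin{equation}\label{Psi}
\Psi(s)=\frac{\psi(\alpha+s)-\psi(\alpha)}{s}=\sum_{l=0}^\infty\frac1{(\alpha+l)(\alpha+l+s)}.
\end{equation}
For $\operatorname{Re}s\ge-3\alpha/4$, the $l$th term has real part at least $\frac14(\alpha+l+|s|)^{-2}$. Hence $|\Psi(s)|^{-1}\le4(\alpha+|s|)$, and
\[
|\widehat\kappa/\Psi|\le4\alpha|\widehat\kappa|+4|\widehat{\kappa'}|.
\]
So $\widehat\kappa/\Psi$ lies in the Hardy space $H^2$ of this half-plane, with norm at most $Cn^8$. By the Paley--Wiener theorem it equals $\widehat p$ for a function $p$ supported on $(0,\infty)$ with $\int p^2e^{3\alpha t/2}dt\le Cn^{16}$. In particular $p$ is integrable, and it is real by conjugate symmetry.

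(ii) Since $\E e^{s\xi_1}=e^{-s\psi(\alpha)}\Gamma(\alpha+s)/\Gamma(\alpha)$, we have $\E[\xi_1e^{s\xi_1}]=s\Psi(s)\E e^{s\xi_1}$. It follows that
\begin{equation}\label{stein}
\E[\xi_1p(\xi_1-u)]=-\int\kappa(t)f'(u+t)\,dt.
\end{equation}
Indeed, both sides are continuous and integrable, and for imaginary $s$ their integrals against $e^{su}$ both equal $s\widehat\kappa(s)\E e^{s\xi_1}$. Also $\E\kappa(u-\xi_1)=\int\kappa(t)f(u-t)\,dt$.

The function $f$ is entire. Because $\cos1>0$, the function $f^\#(u)=\sup_{z\in\mathbb C,\,|z-u|\le1}|f(z)|$ is bounded and integrable. By Cauchy's estimates, the Taylor polynomials of degree $n-1$ of $f$ and $f'$ at $u$ have errors at most $Cn^{1-n}f^\#(u)$ on $[u-1/n,u+1/n]$. By Lemma \ref{kernel}, the left side of (ii) is at most $Ce^{-n}f^\#(u)$.

(iii) For $t\ge0$ we have $f(u+t)\le e^{\alpha t}f(u)$, so $\E\omega(\xi_1-u)\le Cf(u)$. The second term is at most $Cf^*(u)$, where $f^*(u)=\sup_{|t|\le1/n}f(u+t)$. Since $(\ln f)'=\alpha-x$, we have $f^*\le Cf$ when $x\le4n$. When $x>4n$ we have $f^*\le Ce^{-x/4}$. Thus $r=C\{e^{-n}f^\#+e^{-x/4}\one(x>4n)\}$ has all the required properties.
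\end{proof}

\begin{theorem}\label{thmW}
In Model W, fix $\alpha>0$ and $k\ge2$. Then \eqref{main} holds for all small $\eta$, for both $d=k$ and $d=k-1$.
\end{theorem}

\begin{proof}
The lower bound is Theorem \ref{lower}. For the upper bound, let $\eps$ be small and $n=\lceil\ln(1/\eps)\rceil$. Put $\sigma_j(y)=1$ for $j\le k-2$ and $\sigma_{k-1}(y)=\operatorname{sgn}y$. With $I$ ranging over subsets of $\{1,\dots,k\}$, define for $0\le j\le k-1$
\begin{align}
g_j&=\sum_{|I|=j+1}\sum_{i\in I}\int\sigma_j(y)\,p(Y_i-y)\prod_{l\in I\setminus\{i\}}\kappa(y-Y_l)\prod_{l\notin I}\one(Y_l<y)\,dy,\label{gj}\\
V_j&=\sum_{|I|=j+1}\int\prod_{l\in I}f_l(y)\prod_{l\notin I}F_l(y)\,dy,\notag
\end{align}
and let $V_k=2\prod_lf_l(0)$. Note that $V_0=1$.

The integrand in \eqref{gj} vanishes unless $Y_i$ is the only observation above $y$, and then $i=S$. By independence, Lemma \ref{winner}(ii) and the boundedness of $f$ and $f'$,
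\[
\E_\mu[\xi_Sg_j]=-\sum_{|I|=j+1}\int\sigma_j\Big(\prod_{l\in I}f_l\Big)'\prod_{l\notin I}F_l\,dy+O(e^{-n}),
\]
uniformly in $\mu$. For $j\le k-2$, integration by parts shows that the main term is $(j+2)V_{j+1}$. For $j=k-1$ it is $V_k$.

Next, by the Cauchy--Schwarz inequality and Lemma \ref{winner}(i), the square of each term of \eqref{gj} is at most
\[
Cn^{16}\int\omega(Y_i-y)\prod_{l\in I\setminus\{i\}}\kappa^2(y-Y_l)\prod_{l\notin I}\one(Y_l<y)\,dy.
\]
Lemma \ref{winner}(iii) now gives $\E_\mu g_j^2\le Cn^{16k}(V_j+e^{-n})$.

So Lemma \ref{chain} applies with $A=Cn^{16k}$ and $\zeta=C\eps$. When $d=k-1$ it uses only $g_0,\dots,g_{k-2}$, and the resulting estimator is equivariant. Both $V_{k-1}$ and $V_k$ are bounded away from zero on $K$, and $\eps=o(\eps^{2^{-d}})$. The estimator therefore has price at most $C\eps$, and gains at least $c\,\eps^{2^{-d}}\{\ln(1/\eps)\}^{-16k}$ on $K$. To finish, take $\eps=[C'\eta\{\ln(1/\eta)\}^{16k}]^{2^d}$ with $C'$ large.
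\end{proof}

\subsection{Improvements with many populations}

Here constants depend only on $\alpha$. Put $\Lambda_0(u)=-\ln\mathbb P(G>u)$. Given $G>u$, the variable $\ln(G/u)$ has density
\begin{equation}\label{rho}
\rho_u(t)=\rho_u(0)\exp\{\alpha t-u(e^t-1)\},\quad t>0,\qquad \rho_u(0)=u\Lambda_0'(u).
\end{equation}
We use two elementary facts, here and in Subsection 4.1. First, both $\Lambda_0(u)$ and $\rho_u(0)$ have exact order $u^\alpha$ on $(0,1]$ and exact order $u$ on $[1,\infty)$. Second, $\rho_u$ varies by a bounded factor on $(0,\min\{1,1/u\})$.

\begin{theorem}\label{manyW}
In Model W, let $0<h\le1$, $D=Y_{[1]}-Y_{[2]}$ and $g=\ln^+(h/D)$. For every $k\ge2$ and every $\mu$,
\[
\Delta_g(\mu)\le Ch,\qquad R(\mu,\delta_g)\le\{\ln(1/h)+C\}^2 .
\]
In particular, if $h=1/\ln\ln k$ and $k\to\infty$, the price tends to zero and $R(0,\delta_g)/R(0,\delta_0)\to0$.
\end{theorem}

\begin{proof}
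Condition on $S$ and on all the unselected observations, and write $\E'$ for the conditional expectation. Let $u=\max_{l\ne S}X_l/\theta_S$. Then $D$ has density $\rho_u$, and $\xi_S=\ln u+D-\psi(\alpha)$.

Put $t_0=\min\{h,1/u\}$ and $b=\ln(h/t_0)$, so that $0\le b\le\ln^+u$. Let $T=\ln^+(t_0/D)$. Then $g\le b+T$, with equality when $D<t_0$. If $D$ were uniform on $(0,t_0)$, then $T$ would be standard exponential, and $gT$ and $g$ would have means $b+2$ and $b+1$. By the second fact above, $\E'[gT]\le C\E'g$. Hence
\[
\E'[g^2-2g\xi_S]\le(\ln^+u-2\ln u+C)\,\E'g .
\]
The right side is nonpositive when $u$ exceeds a constant $u_0$. For $u\le u_0$, \eqref{rho} gives $\E'g\le Cu^\alpha h$, so the right side is at most $Ch$.

We have $0\le\ln^+(1/D)-g\le\ln(1/h)$. For the risk bound it is therefore enough to show that $\E'\{\xi_S-\ln^+(1/D)\}^2\le C$. If $u\le1$, the event $\{G>u\}$ has probability bounded below and $\rho_u$ is bounded, so both terms have bounded second moments. If $u>1$, then by \eqref{rho} the density of $uD$ at $t$ is at most $Ce^{-t/2}$. The bound then follows from
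\[
\xi_S-\ln^+(1/D)=\ln(uD)+D-\ln^+D-\psi(\alpha).
\]
Finally, at $\mu=0$ we have $\max_iX_i/\ln k\to1$ in probability, so $R(0,\delta_0)\ge(1-o(1))(\ln\ln k)^2$.
\end{proof}

\section{Estimating the Entropy of the Better Selected Population}

In Model B there is an exact chain of corrections. Let $q(t)=0$ for $t\le0$, and let
\[
q(t)=\int_0^{e^{-t}}\frac{x^{\alpha-1}}{1-x}\,dx=\sum_{l=0}^\infty\frac{e^{-(\alpha+l)t}}{\alpha+l},\qquad t>0 .
\]
On $(0,\infty)$ this function is positive and decreasing, and $q(t)=\ln(1/t)+O(1)$ as $t\downarrow0$. Define
\[
U_j=e_j\big(q(Y_S-Y_l):l\ne S\big),\qquad 0\le j\le k,
\]
so that $U_0=1$ and $U_k=0$. Also let $w(u)=\int_u^\infty tf(t)\,dt$ and $w_i(y)=w(y-\mu_i)$. The function $w$ is positive and bounded, and vanishes at $\pm\infty$.

\begin{lemma}\label{ladder}
In Model B, the following hold for all $\mu$ and $0\le j\le k-1$:
\begin{itemize}
\item[(i)] $\E_\mu[\xi_SU_j]=\E_\mu U_{j+1}$;
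\item[(ii)] $\E_\mu[\xi_S\operatorname{sgn}(Y_S)U_{k-1}]=2\prod_lw_l(0)$;
\item[(iii)] $\E_\mu U_j^2\le C\,\E_\mu U_j$.
\end{itemize}
\end{lemma}

\begin{proof}
For $0<s<\alpha$ we have $\E e^{s\xi_1}=e^{s\psi(\alpha)}\Gamma(\alpha-s)/\Gamma(\alpha)$. By \eqref{Psi},
\[
\int e^{su}w(u)\,du=\frac{\E[\xi_1e^{s\xi_1}]}{s}=\Psi(-s)\,\E e^{s\xi_1}=\E e^{s\xi_1}\int e^{st}q(t)\,dt .
\]
Thus $w=q*f$, that is, $\E_\mu q(y-Y_l)=w_l(y)$. Also $(y-\mu_i)f_i(y)=-w_i'(y)$. Expand $U_j$, and let $I$ consist of the winner and the $j$ indices of a monomial. Then
\[
\E_\mu[\xi_SU_j]=-\sum_{|I|=j+1}\int\Big(\prod_{l\in I}w_l\Big)'\prod_{l\notin I}F_l\,dy
=\sum_{|I|=j+1}\sum_{i\notin I}\int f_i\prod_{l\in I}w_l\prod_{l\notin I\cup\{i\}}F_l\,dy .
\]
All these integrals converge absolutely. The last expression is the expansion of $\E_\mu U_{j+1}$ in which $i$ is the winner. This proves (i). In the same way, the left side of (ii) equals $-\int\operatorname{sgn}(y)(\prod_lw_l)'\,dy$, which proves (ii).

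Given $S=i$, the gaps $t_l=\ln(X_l/X_i)$, $l\ne i$, have a density on $(0,\infty)^{k-1}$ proportional to
\[
e^{\alpha\sum_lt_l}\Big(\theta_i^{-1}+\sum_{l\ne i}\theta_l^{-1}e^{t_l}\Big)^{-k\alpha}.
\]
Each partial derivative of its logarithm is at most $k\alpha$ in absolute value, whatever the $\theta_l$ are. If $\rho>0$ and $|(\ln\rho)'|\le k\alpha$ on $(0,\infty)$, then $\int q^2\rho\le C\int q\rho$. This is because $\rho$ varies by a bounded factor on $(0,1)$, while $q$ is bounded on $[1,\infty)$. Applying this inequality in each variable of a monomial of $U_j$, and then the Cauchy--Schwarz inequality to the sum, gives (iii).
\end{proof}

\begin{rem}
Up to normalization, $w$ is the zero-bias density of Goldstein and Reinert (1997), and $w=q*f$ is an instance of a known identity for infinitely divisible laws (Arras and Houdr\'e, 2019). The case $j=0$ of (i) is in the spirit of the $U,V$ method of Robbins (1988). It shows in passing that $Y_S-U_1$ is unbiased for $\mu_S$, although Masihuddin and Misra (2022) expected that no unbiased estimator exists.
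\end{rem}

\begin{theorem}\label{thmB}
In Model B, fix $\alpha>0$ and $k\ge2$. For both $d=k$ and $d=k-1$, and all small $\eta$,
\[
c\,\eta^{2^d}\le P(\eta)\le C\,\eta^{2^d}.
\]
In the equivariant case the order is attained by
\[
Y_S-c_0\big(\eps^{1/2}+\eps^{1/4}U_1+\dots+\eps^{1/2^{k-1}}U_{k-2}\big),\qquad \eps=(C_0\eta)^{2^{k-1}},
\]
for suitable positive constants $c_0$ and $C_0$.
\end{theorem}

\begin{proof}
The lower bound is Theorem \ref{lower}. Take $g_j=U_j$ for $j\le k-2$ and $g_{k-1}=\operatorname{sgn}(Y_S)U_{k-1}$. Take $V_j=\E_\mu U_j$ for $j\le k-1$ and $V_k=2\prod_lw_l(0)$. By Lemma \ref{ladder}, Lemma \ref{chain} applies with a constant $A$ and $\zeta=0$. Since $V_d$ is bounded away from zero on $K$, for small $\eps$ the estimator has price at most $\eps$ and gains at least $c\,\eps^{2^{-d}}$ on $K$.
\end{proof}

\subsection{Improvements with many populations}

Here constants depend only on $\alpha$. Let $\mathcal F$ be the $\sigma$-field generated by $(S,X_S)$, and let $u_l=X_S/\theta_l$. Given $\mathcal F$, the gaps $Y_S-Y_l$, $l\ne S$, are independent, with the densities $\rho_{u_l}$ of \eqref{rho}. The next lemma lets us compare the variables $q(Y_S-Y_l)$ with multiples of Bernoulli variables.

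\begin{lemma}\label{bern}
There is a constant $C_1$ with the following property. For $L\ge2$ put
\[
\tau=C_1\ln L,\qquad z_l=q(Y_S-Y_l)/\tau,\qquad T=\prod_{l\ne S}(z_l+|1-z_l|).
\]
For each $\mu$ there is an event $\mathcal G\in\mathcal F$ such that $\E_\mu[z_l^2\mid\mathcal F]\le\E_\mu[z_l\mid\mathcal F]$ on $\mathcal G$ for all $l\ne S$, and $\E_\mu[T^2;\mathcal G^c]\le2e^{-L/2}$.
\end{lemma}

\begin{proof}
The variable $\Lambda=\sum_{l=1}^k\Lambda_0(u_l)$ is the cumulative hazard of $\min_lX_l$ evaluated at that minimum. So it is standard exponential. Let $\mathcal G=\{\Lambda\le L\}$. On $\mathcal G$ we have $u_l\le CL$ for all $l$.

Let $t_0=1/(2+u)$. On $[t_0,\infty)$ we have $q\le C\ln(2+u)$. On $(0,t_0)$, the density $\rho_u$ varies by a bounded factor and $q(t)$ has exact order $\ln(1/t)$. Hence
\[
\int q^2\rho_u\le C\ln(2+u)\int q\rho_u ,
\]
and the first assertion holds if $C_1$ is large. Next, $z+|1-z|=\max\{1,2z-1\}$ and $\rho_u(t)\le C\Lambda_0(u)e^{\alpha t}$. For large $C_1$, therefore,
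\[
\E_\mu[T^2\mid\mathcal F]\le\prod_{l\ne S}\Big(1+C\Lambda_0(u_l)\int_{\{q>\tau\}}q(t)^2e^{\alpha t}dt\Big)\le e^{\Lambda/2}.
\]
Integrating over $\{\Lambda>L\}$ gives the second assertion.
\end{proof}

Write $Q=U_1$ and $\|Q\|_\mu=(\E_\mu Q^2)^{1/2}$. By Lemma \ref{ladder}(i), $\|Q\|_\mu\ge\E_\mu Q=\E_\mu\xi_S$, which is the bias of $\delta_0$. The following theorem therefore gives a gain wherever this bias is large.

\begin{theorem}\label{manyB}
In Model B, let $k\ge2$, $0<\eps\le1$ and $\ell=\ln\ln(10k/\eps)$. There is an equivariant estimator $\delta_g$ such that, with $C=C(\alpha)$,
\[
\Delta_g(\mu)\le\eps-\tfrac14\big(\|Q\|_\mu-C\ell^2\big)_+^2\qquad\text{for all }\mu\in\R^k .
\]
\end{theorem}

\begin{proof}
In Lemma \ref{bern} take $L=C_2\ln(10k/\eps)$, with $C_2=C_2(\alpha)$ so large that
\begin{equation}\label{bad}
\tau^2k^2\,\E_\mu[T^2;\mathcal G^c]\le\eps/6 .
\end{equation}
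Let $J$ be the least positive integer with $\tau^22^{-2^{J+1}}\le\eps/2$. Both $\tau$ and $J$ are at most $C\ell$. Define
\[
b_n=\begin{cases}2^{-2^{J-n}},&0\le n\le J,\\ (n-J+1)/2,&n\ge J,\end{cases}
\qquad B_n=\sum_{i=0}^{n-1}b_i .
\]
For $1\le n\le J$ we have $b_n^2=b_{n-1}\le B_n$. For $i\ge0$ we have $B_{J+i}\ge\{1+i(i+1)\}/4$. Consequently
\begin{equation}\label{seq}
b_n^2-2B_n\le b_0^2-\tfrac14(n-J)_+^2,\qquad n\ge0 .
\end{equation}
For any sequence $b$, with forward differences $\nabla^jb$, define the polynomial in $z=(z_l)_{l\ne S}$
\[
\mathcal Bb(z)=\sum_{I\not\ni S}b_{|I|}\prod_{l\in I}z_l\prod_{l\notin I\cup\{S\}}(1-z_l)=\sum_{j=0}^{k-1}(\nabla^jb)_0\,e_j(z).
\]
It is affine in each variable, and equals $b_n$ at a vector of zeros and ones with $n$ ones. Take $g=\tau\mathcal Bb(z)$. Since $\nabla B=b$, $B_0=0$ and $e_j(z)=\tau^{-j}U_j$, Lemma \ref{ladder}(i) gives
\begin{equation}\label{exact}
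\Delta_g(\mu)=\tau^2\,\E_\mu\big[(\mathcal Bb)^2-2\mathcal BB\big].
\end{equation}

On $\mathcal G$, the numbers $p_l=\E_\mu[z_l\mid\mathcal F]$ lie in $[0,1]$, and the conditional variance of $z_l$ is at most $p_l(1-p_l)$. On this event let $M$ be a sum of conditionally independent Bernoulli variables with means $p_l$. On $\mathcal G^c$ let $M=0$.

Consider a polynomial in independent variables that is affine in each of them. Expanding it about the means shows that its mean depends only on those means, and that its second moment is nondecreasing in each variance. So, conditionally on $\mathcal F$ and on the event $\mathcal G$,
\[
\E(\mathcal Bb)^2\le\E b_M^2,\qquad \E\,\mathcal BB=\E B_M,\qquad \E Q^2\le\tau^2\E M^2 .
\]
On $\mathcal G^c$ we use $|\mathcal Bb|\le kT$, $|\mathcal BB|\le k^2T$, $Q\le\tau kT$ and $T\ge1$. Now \eqref{bad}, \eqref{seq} and \eqref{exact} give
\[
\Delta_g(\mu)\le\eps-\tfrac14\|(\tau M-\tau J)_+\|_\mu^2,
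\qquad
\|Q\|_\mu\le\|\tau M\|_\mu+1\le\|(\tau M-\tau J)_+\|_\mu+\tau J+1 .
\]
Since $\tau J+1\le C\ell^2$, the result follows.
\end{proof}

\begin{corollary}\label{half}
In Model B, fix $\alpha$ and let $k\to\infty$. There are equivariant estimators with price at most $\exp[-\exp\{(\ln k)^{1/3}\}]$ such that
\[
R(0,\delta_g)\le\big(\tfrac12+o(1)\big)R(0,\delta_0),\qquad\text{where }R(0,\delta_0)\sim(\ln k)^2/\alpha^2 .
\]
\end{corollary}

\begin{proof}
At $\mu=0$, the variable $\Lambda=k\Lambda_0(X_S)$ is standard exponential. The orders of $\Lambda_0$ give $|\alpha\xi_S-\ln k|\le C(1+|\ln\Lambda|)$. So $\xi_S$ has mean $\beta=(\ln k)/\alpha+O(1)$ and standard deviation $\sigma=O(1)$. By Lemma \ref{ladder}(i) with $j=1$ and $j=0$,
\[
\tfrac12\|Q\|_0^2\ge\E_0U_2=\E_0[\xi_SQ]\ge\beta^2-\sigma\|Q\|_0 .
\]
Thus $\|Q\|_0\ge\sqrt2\,\beta-\sigma$. Apply Theorem \ref{manyB} with $\eps$ equal to the stated price, for which $\ell^2=o(\ln k)$.
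\end{proof}

\begin{rem}\label{notall}
In contrast with Theorem \ref{manyW}, the factor $\frac12$ cannot be replaced by $o(1)$. To see this, choose an index $i$ uniformly, put $\theta_i=(Ak)^{-1/\alpha}$, and let all other scales be 1. For a large constant $A$, population $i$ is selected with probability at least $0.9$ for all large $k$. Since $\xi_i\le\xi_S\le\max_l\xi_l$, the risk of $\delta_0$ is at most $(0.1+o(1))\beta^2$. The likelihood ratio of this mixture with respect to $\mu=0$ has second moment at most $1+A$. If $R(0,\delta)=o(\beta^2)$, then $\delta/\beta\to0$ in probability under the mixture too. As $\mu_i\sim\beta$, the average risk of $\delta$ is at least $(0.9-o(1))\beta^2$, and its price tends to infinity.
\end{rem}

\section{Estimating the Selected Normal Mean}

\begin{theorem}\label{thmN}
In Model N, fix $k\ge2$. Then \eqref{main} holds for all small $\eta$, for both $d=k$ and $d=k-1$.
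\end{theorem}

\begin{proof}
The proof of Theorem \ref{thmW} applies unchanged once the conclusions of Lemma \ref{winner} are verified. Take $p=\kappa$ and $\omega=\one_{[0,1/n]}$. Part (i) is immediate. Identity \eqref{stein} holds because $uf(u)=-f'(u)$. The function $f^\#$ is again bounded and integrable, so (ii) follows as before. The left side of (iii) is at most $Cf^*(u)$, and $f^*(u)\le ef(u)$ for $|u|\le n$. We may therefore take $r=C\{e^{-n}f^\#+f^*\one(|u|>n)\}$.
\end{proof}

\subsection{Improvements with many populations}

\begin{theorem}\label{manyN}
In Model N, fix an integer $\gamma\ge1$. There are $c,C>0$, depending only on $\gamma$, such that for all large $k$ some equivariant estimator has price at most $C(\ln k)^{-\gamma/2}$ and satisfies $R(0,\delta_g)\le(1-c)R(0,\delta_0)$.
\end{theorem}

\begin{proof}
Let $r=2\gamma+3$, $h=(\ln k)^{-1/2}$, $y=Y_{[r+1]}$ and $D=Y_{[1]}-y$. With a small constant $c_0$, put
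\[
\varphi(D)=D^{-1}\min\{1,(h/D)^\gamma\},\qquad g=c_0\varphi(D)\,\one(Y_{[r]}-y\ge D/2,\ D\le1).
\]
Condition on the set of indices of the $r$ largest observations and on all the other observations. Write $\E'$ for the conditional expectation, and let $i$ range over these $r$ indices. The variables $t_i=Y_i-y$ are independent, with densities $Z_i^{-1}e^{-\lambda_it-t^2/2}$ on $(0,\infty)$, where $\lambda_i=y-\mu_i$. Put $\lambda=\max_i\lambda_i$, $\nu=1+\max_i(-\lambda_i)_+$ and $Z=\prod_iZ_i$. Then $\xi_S\ge\lambda_S\ge-\nu$.

The region $\mathcal R=\{g>0\}$ of $t$-space has volume element proportional to $D^{r-1}dD$. So does the part of it on which a given $t_i$ is the largest. Let $A\ge4r$ be a large constant.

Suppose first that $\lambda\ge A\nu$. On $\mathcal R$ the joint density is at most $Z^{-1}e^{-\lambda D/4}$, and it is at least $Z^{-1}e^{-2r}$ where $D\le1/\lambda$. Also $\varphi(s/\lambda)\le\max\{1,s^{-1-\gamma}\}\varphi(1/\lambda)$ and $\varphi(1/\lambda)\le\lambda$. With $T=\lambda^{-r}\varphi(1/\lambda)/Z$, these bounds give
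\[
\E'g\le Cc_0T,\qquad \E'g^2\le Cc_0^2\lambda T,\qquad \E'[g;\lambda_S=\lambda]\ge c_1c_0T,
\]
where $C$ and $c_1$ depend only on $\gamma$. If $c_0$ is small and $A$ is large, then
\begin{equation}\label{gainN}
\E'[g^2-2g\xi_S]\le c_0T(Cc_0\lambda+2C\nu-2c_1\lambda)\le-c_0c_1\lambda T .
\end{equation}

Suppose next that $\lambda<A\nu$. The density of $t_i$ is at most $C(1+\lambda_i)$ if $\lambda_i\ge0$, and at most $2f(\lambda_i+t)$ if $\lambda_i<0$. So on $\mathcal R$ the joint density is at most $C\nu^re^{-(\nu-2)_+^2/2}$. Since $g\le h^\gamma D^{-1-\gamma}$,
\[
\E'[g^2-2g\xi_S]\le\E'[g^2+2\nu g]\le Ch^\gamma .
\]
The two cases together give the bound on the price.

At $\mu=0$ every $\lambda_i$ equals $y$, and $y/\sqrt{2\ln k}\to1$ in probability. With probability tending to one, $y\ge\max\{A,1/h\}$. Then $\nu=1$, $Z\le y^{-r}$ and $T\ge\varphi(1/y)=y$. By \eqref{gainN}, $\Delta_g(0)\le-(c_0c_1-o(1))\ln k$. Since $R(0,\delta_0)\sim2\ln k$, the result follows.
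\end{proof}

\section{Final Remarks}

For fixed $k$, we have determined the exponent in the least price of a small improvement on the natural estimator, for both selected gamma entropies and for the selected normal mean. For large $k$, a fixed fraction of its risk at equal parameters can be removed at a vanishing price. Its admissibility is therefore a weak reason for preferring it when many populations are compared.

Several questions remain. We do not know whether a logarithmic factor is needed in \eqref{main} for Models W and N. We have not tracked how the constants in \eqref{main} depend on $k$, and we do not claim that the prices in Theorems \ref{manyW}, \ref{manyB} and \ref{manyN} are the smallest possible. For the better entropy, Corollary \ref{half} and Remark \ref{notall} show that half of the risk at equal parameters can be removed at a vanishing price and that all of it cannot, but the best fraction is unknown. Finally, the estimators were designed for the proofs. Their constants would have to be tuned, and their risks studied numerically, before they are used on data.

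\end{document}
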